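# Nonconvergence and worst-case rates of descent conjugate gradient methods based on secant conditions for smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narushima and Yabe obtained a conjugate gradient method with guaranteed descent by applying the correction of Hager and Zhang to the formula of Dai and Liao. We ask whether this combination is as good as its two ingredients on convex functions with a Lipschitz gradient and a bounded level set, under the Wolfe conditions. We show that both ingredients have error $O(1/N)$ after $N$ iterations, the Dai–Liao method provided that it gives sufficient descent.

The combination is worse for every fixed Dai–Liao parameter $t>0$. It can fail on a $C^\infty$ convex function of two variables, for any strong Wolfe constants with Armijo constant below $1/2$. Its nonnegative version converges, with worst-case error of exact order $N^{-1/2}$. On uniformly convex functions with small modulus $\mu$, both versions have worst-case complexity of exact order $\mu^{-2}\log(1/\varepsilon)$ for small relative error $\varepsilon$. We identify the term responsible and show that omitting it restores the $O(1/N)$ bound.

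**Keywords:** Unconstrained optimization, conjugate gradient method, secant condition, convex function, worst-case complexity, counterexample.

**Mathematics Subject Classification:** 90C30, 90C25, 90C06

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$
where $f$ is smooth and convex with gradient $g$. A conjugate gradient method for (1.1) starts from $d_0=-g_0$ and sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step size $\alpha_k>0$ satisfies the Wolfe conditions
$$f_{k+1}-f_k\le\sigma_1g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma_2g_k^Td_k, \tag{1.3}$$
where $0<\sigma_1<\sigma_2<1$. The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le\sigma_2|g_k^Td_k|$. A method gives sufficient descent if, for some $\bar c>0$,
$$g_k^Td_k\le-\bar c\|g_k\|^2\qquad\text{for all }k. \tag{1.4}$$

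From the secant condition, Dai and Liao [4] derived
$$\beta_{k+1}^{DL}=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k},\qquad t\ge0,$$
which need not give descent. The formula of Hager and Zhang [10, 11],
$$\beta_{k+1}^{HZ}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\lambda\frac{\|y_k\|^2}{(d_k^Ty_k)^2}\,g_{k+1}^Td_k,\qquad\lambda>\frac14,$$
satisfies (1.4) with $\bar c=1-1/(4\lambda)$. Narushima and Yabe [14] merged the two into
$$\beta_{k+1}^{DSDL}=\beta_{k+1}^{DL}-\lambda\frac{\|y_k-ts_k\|^2}{(d_k^Ty_k)^2}\,g_{k+1}^Td_k, \tag{1.5}$$
and treated four other secant conditions in the same way. They proved that the method DSDL defined by (1.5) converges on uniformly convex functions. They also proved that DSDL+, which uses $\max\{0,\beta^{DSDL}_{k+1}\}$, converges on general functions.

These theorems have the same form as those known for the two ingredients, so they do not reveal whether anything is lost by combining them. We show that the loss appears on convex functions. Let $\Delta_N=f_N-\min f$, let $L$ be the Lipschitz constant of $g$, and let $R$ be the diameter of the initial level set. For fixed $t>0$ and $\sigma_1<1/2$, our results are as follows.

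1. DSDL need not converge. Its worst limiting error is of exact order $\min\{t,L\}R^2$. It does converge if $f$ is strictly convex.
2. For fixed $L$ and $R$, the worst-case error of DSDL+ is of exact order $N^{-1/2}$.
3. If $f$ is uniformly convex with modulus $\mu$, both methods reach $\Delta_N\le\varepsilon\Delta_0$ in $O((L/\mu+t^2/\mu^2)\log(1/\varepsilon))$ iterations. For small $\mu$ and $\varepsilon$, the term $t^2/\mu^2$ is attained on a quadratic with condition number 2.
4. The Hager–Zhang method satisfies $\Delta_N=O(1/N)$, and its complexity has no term in $\mu^{-2}$. The same holds for the Dai–Liao method whenever (1.4) holds.

The lower bounds in items 2 and 3 need no finely tuned steps. For $\sigma_2\ge0.01$, taking 99% of the exact step at every iteration is enough. Section 4 also extends the examples to other methods of [14].

The counterexamples of Powell [16] and Diao [6] apply to DSDL, because DSDL reduces to the Hestenes–Stiefel method when $g_{k+1}^Td_k=0$. Their objectives are nonconvex. Failure on convex functions was recently established for the DFP quasi-Newton method [13]. As for rates, Das Gupta et al. [5] analyze the Polak–Ribière and Fletcher–Reeves methods on uniformly convex functions with exact line searches, under which $t$ has no effect. Karimi and Vavasis [12] obtain rates on convex functions by adding accelerated gradient steps. Adaptive choices of $t$ have been studied mainly through quasi-Newton approximation and conditioning [1, 3]. We know of no earlier convex counterexample or sharp rate for the methods of [14].

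Our upper bounds borrow two ideas. The use of $\|y_k\|^2\le Ls_k^Ty_k$ together with an average of logarithms comes from the analysis of quasi-Newton methods by Powell [15] and by Byrd, Nocedal and Yuan [2]. The slow turning of the directions when $\beta_k\ge0$ was observed by Gilbert and Nocedal [9]. They bound the sum of the squared turns, whereas we bound the sum of the turns themselves.

Section 2 describes the methods, Section 3 proves the upper bounds, and Section 4 gives the examples.

## 2 Descent conjugate gradient methods based on secant conditions

We first recall the family of [14], and then isolate the term that separates DSDL from its ingredients.

### 2.1 The methods of Narushima and Yabe

Given a secant pair $(z_k,h_k)$, put
$$\beta_{k+1}^{DS}=\frac{g_{k+1}^T(z_k-th_k)}{d_k^Tz_k}-\lambda\frac{\|z_k-th_k\|^2}{(d_k^Tz_k)^2}\,g_{k+1}^Td_k, \tag{2.1}$$
with $\beta^{DS}_{k+1}=0$ if $d_k^Tz_k=0$. Both (2.1) and its positive part give (1.4) with $\bar c=1-1/(4\lambda)$, for any step sizes [14, Lemma 2.1 and the remark after it]. If $e$ is a positive multiple of $d_k$ and $e^Tz_k\ne0$, then
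$$\beta_{k+1}^{DS}d_k=Be,\qquad B=g_{k+1}^Tv-\lambda\|v\|^2g_{k+1}^Te,\qquad v=\frac{z_k-th_k}{e^Tz_k}. \tag{2.2}$$

Table 1 lists the five pairs used in [14], which come from [4, 8, 17, 18].

**Table 1: The secant pairs**

| Method | $z_k$ | $h_k$ |
|---|---|---|
| DSDL | $y_k$ | $s_k$ |
| DSYT | $y_k+\phi\theta_kw_k/(s_k^Tw_k)$ | $s_k$ |
| DSZZ | $y_k+\zeta\Vert g_{k+1}\Vert^qs_k$ | $s_k$ |
| DSF1 | $y_k-\xi_ky_{k-1}$ | $s_k-\xi_ks_{k-1}$ |
| DSF2 | $y_k-t\xi_ky_{k-1}$ | $s_k-\xi_ks_{k-1}$ |

We take constant parameters $\phi,\eta\ge0$ and $\zeta,q>0$, and either $w_k=s_k$ or $w_k=y_k$. The remaining quantities are
$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad \xi_k=\frac{\delta_k^2}{1+2\delta_k},\qquad\delta_k=\eta\frac{\|s_k\|}{\|s_{k-1}\|},$$
with $\xi_0=0$. A plus sign after a name means that $\max\{0,\beta_{k+1}^{DS}\}$ is used. In DSYT+, $\theta_k$ is also replaced by $\max\{0,\theta_k\}$.

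The definitions give
$$\xi_k\|s_{k-1}\|\le\frac\eta2\|s_k\|. \tag{2.3}$$
For DSYT, since $s_k^Ty_k>0$ by (1.3), they also give
$$s_k^Tz_k=s_k^Ty_k+\phi\theta_k,\qquad\|z_k-y_k\|\le\frac{\phi|\theta_k|}{s_k^Ty_k}\|y_k\|. \tag{2.4}$$

### 2.2 The effective Dai–Liao parameter

Let $a_k=s_k^Ty_k/\|s_k\|^2$ be the mean curvature along the step, and consider
$$\beta_{k+1}=\frac{g_{k+1}^T(y_k-t_ks_k)}{d_k^Ty_k}. \tag{2.5}$$
The Dai–Liao method has $t_k=t$, and the Hager–Zhang method has $t_k=\lambda\|y_k\|^2/s_k^Ty_k$. On smooth convex functions both choices are bounded. DSDL, however, has
$$t_k=t+\lambda\frac{\|y_k-ts_k\|^2}{s_k^Ty_k}=(1-2\lambda)t+\lambda\frac{\|y_k\|^2}{s_k^Ty_k}+\frac{\lambda t^2}{a_k}. \tag{2.6}$$
The last term occurs in neither ingredient, and it is large where $f$ is flat.

For comparison, we also consider
$$t_k=t+\lambda\frac{\|y_k\|^2}{s_k^Ty_k}, \tag{2.7}$$
which amounts to deleting $ts_k$ from the norm in (1.5). This choice is known to give (1.4); see [1]. Indeed, it adds $-t(g_{k+1}^Ts_k)^2/s_k^Ty_k\le0$ to the Hager–Zhang value of $g_{k+1}^Td_{k+1}$.

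## 3 Global convergence and rates for convex functions

Throughout this section the steps satisfy (1.3), and the objective satisfies the following assumption.

**Assumption 3.1.** *The function $f$ is convex and continuously differentiable. The level set $\mathcal L=\{x\mid f(x)\le f_0\}$ has finite diameter $R$, and $g$ is $L$-Lipschitz on an open convex set containing $\mathcal L$.*

We may suppose that $g_k\ne0$ for all $k$. Put
$$u_k=\frac{d_k}{\|d_k\|},\qquad\ell_k=\|s_k\|,\qquad P_k=-g_k^Tu_k,\qquad D_k=P_k\ell_k,\qquad c_0=\frac1{1-\sigma_2}.$$
In this section, $C$ denotes positive constants that depend only on $\sigma_1,\sigma_2,\bar c$ and $\lambda$.

Assumption 3.1 implies
$$\|y_k\|^2\le Ls_k^Ty_k,\qquad a_k\le L,\qquad\Delta_k\le R\|g_k\|,\qquad\Delta_0\le LR^2/2. \tag{3.1}$$
For $f\in C^2$, the first inequality holds because $y_k=\bar Hs_k$ with $0\preceq\bar H\preceq LI$. The general case follows by mollification. From (1.3) we obtain
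$$\sigma_1D_k\le\Delta_k-\Delta_{k+1},\qquad\max\{P_k,|g_{k+1}^Tu_k|\}\le c_0a_k\ell_k,\qquad P_k^2\le c_0a_kD_k. \tag{3.2}$$

We use a quantitative form of Property (*) of [9].

**Property B.** *Let $M\ge L$ and $b\ge0$. The method (1.2) has Property B$(M,b)$ if, for all $k$,*
$$|\beta_{k+1}|\,|g_k^Td_k|\le\|g_{k+1}\|E_k+E_k^2,\qquad\text{where }E_k=\sqrt{MD_k}+b\ell_k.$$

In the next two lemmas, $\{\gamma_k\}$ is any nonincreasing sequence with $0<\gamma_k\le\|g_k\|$, and
$$\Omega_k=\frac{\|g_k\|}{\gamma_k\|d_k\|},\qquad\chi_k=\frac{E_k}{\gamma_k}.$$

**Lemma 3.1.** *Suppose that Assumption 3.1, (1.4) and Property B$(M,b)$ hold. Then*
$$\Omega_k\le C\chi_k(1+\chi_k)\,\Omega_{k+1}, \tag{3.3}$$
*and, for every $N\ge1$,*
$$N\le C\sum_{k<N}\chi_k+\log\frac{\gamma_0}{\bar c\gamma_N}. \tag{3.4}$$

**Proof.** Condition (1.4) reads $P_k\ge\bar c\|g_k\|^2/\|d_k\|$. Hence $\Omega_k\le P_k/(\bar c\gamma_k\|g_k\|)$, and so
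$$\Omega_k\le\frac1{\bar c\gamma_k},\qquad\Omega_k\le\frac{P_k}{\bar c\gamma_k^2}. \tag{3.5}$$
By (1.2) and Property B,
$$P_k\|d_{k+1}\|\le\|g_{k+1}\|(P_k+E_k)+E_k^2.$$
Multiply this by $\gamma_{k+1}/\|g_{k+1}\|\le1$. Since $P_k\le\sqrt{c_0}E_k$ by (3.2), we get
$$P_k/\Omega_{k+1}\le(1+\sqrt{c_0})\gamma_kE_k+E_k^2.$$
Together with the second bound in (3.5), this proves (3.3).

Applying $\log x\le x-1$ to each of the factors $C\chi_k$ and $1+\chi_k$ gives
$$\log(\Omega_k/\Omega_{k+1})\le(C+1)\chi_k-1.$$
We sum over $k<N$ and use $\Omega_0=1/\gamma_0$ and $\Omega_N\le1/(\bar c\gamma_N)$ to obtain (3.4). □

When $\beta_k\ge0$, we can also bound the length of the path of iterates.

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, suppose that $\beta_k\ge0$ for all $k$. Then*
$$\sum_{k<N}\frac{\ell_k}{\gamma_k}\le CR\left(\frac1{\gamma_N}+(M+b)\sum_{k<N}\frac{D_k}{\gamma_k^3}\right). \tag{3.6}$$

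**Proof.** By (3.3), there is a constant $\bar\chi>0$ such that $\chi_k\le\bar\chi$ implies $\Omega_k\le\Omega_{k+1}/2$. If $\chi_k>\bar\chi$, one of two cases occurs.

- If $\sqrt{MD_k}>\bar\chi\gamma_k/2$, the first bound in (3.5) gives $\Omega_k\le CMD_k/\gamma_k^3$.
- If $b\ell_k>\bar\chi\gamma_k/2$, the second bound and $P_k=D_k/\ell_k$ give $\Omega_k\le CbD_k/\gamma_k^3$.

Thus $\Omega_k\le\Omega_{k+1}/2+C(M+b)D_k/\gamma_k^3$ for every $k$. Summation yields
$$\sum_{k<N}\Omega_k\le\frac1{\bar c\gamma_N}+C(M+b)\sum_{k<N}\frac{D_k}{\gamma_k^3}. \tag{3.7}$$

For $k\ge1$ we have $u_k=-g_k/\|d_k\|+\varsigma u_{k-1}$ with $\varsigma\ge0$. Taking norms shows that $|\varsigma-1|\le\|g_k\|/\|d_k\|$, and hence $\|u_k-u_{k-1}\|\le2\gamma_k\Omega_k$. The vectors $p_k=u_k/\gamma_k$ therefore satisfy
$$\|p_k-p_{k-1}\|\le2\Omega_k+\frac1{\gamma_k}-\frac1{\gamma_{k-1}}.$$
We now sum by parts, as in the usual proof of Fáry's inequality [7] between length and total curvature:
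$$\sum_{k<N}\frac{\ell_k}{\gamma_k}=p_0^T(x_N-x_0)+\sum_{k=1}^{N-1}(p_k-p_{k-1})^T(x_N-x_k)\le R\left(\frac1{\gamma_N}+2\sum_{k<N}\Omega_k\right).$$
Substituting (3.7) completes the proof. □

The two lemmas give a general theorem.

**Theorem 3.1.** *Suppose that Assumption 3.1, (1.4) and Property B$(M,b)$ hold. Then the following statements are true.*

**(i)** *$\Delta_N\le CR^2(M/N+b)$ for all $N\ge1$.*

**(ii)** *If $\beta_k\ge0$ for all $k$, then $\Delta_N\le CR^2\big(M/N+\sqrt{b(M+b)/N}\big)$ for all $N\ge1$.*

**(iii)** *If $\Delta_N\not\to0$, then $f$ is constant on a nondegenerate segment of nonoptimal points. In particular, $\Delta_N\to0$ when $f$ is strictly convex.*

**(iv)** *If $f$ is uniformly convex with modulus $\mu$, then, with $\kappa=M/\mu+b^2/\mu^2$,*
$$\Delta_N\le C\Delta_0\exp\left(-\frac N{C\kappa}\right). \tag{3.8}$$

**Proof.** For (i)–(iii), take $\gamma_k=\Delta_k/R$. By (3.2) and comparison with an integral,
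$$\sum_{k<N}\frac{D_k}{\Delta_k^{j+1}}\le\frac1{j\sigma_1\Delta_N^j},\qquad j=1,2. \tag{3.9}$$
The Cauchy–Schwarz inequality gives
$$\sum_{k<N}\frac{\sqrt{MD_k}}{\gamma_k}\le C\sqrt{\frac{NMR^2}{\Delta_N}}.$$
By (3.1), the logarithm in (3.4) is at most $CMR^2/\Delta_N$. Using Young's inequality to absorb $N/2$ into the left side of (3.4), we obtain
$$N\le\frac{CMR^2}{\Delta_N}+Cb\sum_{k<N}\frac{\ell_k}{\gamma_k}. \tag{3.10}$$

**(i)** This follows from (3.10), because $\ell_k/\gamma_k\le R^2/\Delta_N$ for $k<N$.

**(ii)** By (3.6), (3.9) and $\Delta_N\le MR^2$, the sum in (3.10) is at most $C(M+b)R^4/\Delta_N^2$. One of the two terms on the right of (3.10) is at least $N/2$, which gives the bound.

**(iii)** Suppose that $\Delta_k\downarrow\Delta_\infty>0$. Dividing (3.10) by $N$ shows that $\ell_k\not\to0$. Along a subsequence, therefore, $x_k\to x'$ and $x_{k+1}\to x''\ne x'$. By convexity, the values of $f$ on $[x_k,x_{k+1}]$ lie between $f_k-D_k$ and $f_k$. Since $D_k\to0$, we have $f=\min f+\Delta_\infty$ on $[x',x'']$.

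**(iv)** Take $\gamma_k=\sqrt{2\mu\Delta_k}$ and put $J=\log(\Delta_0/\Delta_N)$. From
$$0\ge f_{k+1}-f_k\ge-D_k+\mu\ell_k^2/2$$
we get $\ell_k^2\le2D_k/\mu$, and hence $\chi_k^2\le2\kappa D_k/\Delta_k$. Also $\sum_{k<N}D_k/\Delta_k\le J/\sigma_1$. Thus (3.4) gives $N\le C\sqrt{N\kappa J}+J/2+C$. Since $\kappa\ge1$, it follows that $N\le C\kappa(J+1)$, which is (3.8). □

We now apply this theorem to the methods of Section 2.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds.*

**(i)** *DSDL satisfies $\Delta_N\le CR^2(L/N+t)$, and $\Delta_N\to0$ if $f$ is strictly convex. DSDL+ satisfies*
$$\Delta_N\le CR^2\left(\frac LN+\sqrt{\frac{t(L+t)}N}\right).$$
*If $f$ is uniformly convex with modulus $\mu$, both satisfy (3.8) with $\kappa=L/\mu+t^2/\mu^2$.*

**(ii)** *The method (2.5) with (2.7), which is the Hager–Zhang method when $t=0$, satisfies $\Delta_N\le C(L+t)R^2/N$. In the uniformly convex case it satisfies (3.8) with $\kappa=(L+t)/\mu$. The same holds for the Dai–Liao method under (1.4).*

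**(iii)** *Let a method of the form (2.5) satisfy (1.4) and $|t_k|\le\Phi(a_k)$, where $\Phi$ is nonincreasing and $a\Phi(a)\to0$ as $a\downarrow0$. Then $\Delta_N\to0$.*

**(iv)** *DSYT+ and DSZZ+ satisfy $\Delta_N=O(N^{-1/2})$. So do DSF1+ and DSF2+ if, as assumed in [14, Theorem 3.5], there is a constant $\varphi$ such that*
$$\max\{|g_k^Td_k|,|g_{k+1}^Td_k|\}\le\varphi|d_k^Tz_k|\qquad\text{whenever }d_k^Tz_k\ne0. \tag{3.11}$$
*The implied constants depend only on $L$, $R$, $\varphi$ and the parameters of the method and line search.*

**Proof.** First consider (2.5), or its positive part, with $|t_k|\le A+\tau^2/a_k$ for some $A,\tau\ge0$. By (3.1) and (3.2),
$$\begin{aligned}|\beta_{k+1}||g_k^Td_k|&\le\frac{P_k}{a_k\ell_k}\left(\|g_{k+1}\|\|y_k\|+|t_k|\,\ell_k|g_{k+1}^Tu_k|\right)\\&\le\|g_{k+1}\|P_k\sqrt{L/a_k}+c_0|t_k|D_k\\&\le\|g_{k+1}\|\sqrt{c_0LD_k}+c_0AD_k+c_0^2\tau^2\ell_k^2.\end{aligned}$$
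Thus Property B holds with $M=c_0(L+A)$ and $b=c_0\tau$, and Theorem 3.1 applies.

**(i)** From (2.6) and $t\le a_k+t^2/a_k$ we have $0\le t_k\le(1+\lambda)(L+t^2/a_k)$. Hence we may take $M=CL$ and $b=Ct$.

**(ii)** Take $A=t+\lambda L$ and $\tau=0$.

**(iii)** For every $\tau>0$ there is an $A$ such that $\Phi(a)\le A+\tau^2/a$ on $(0,L]$. Theorem 3.1(i) gives $\lim\Delta_N\le C\tau R^2$, where $C$ is independent of $A$ and $\tau$. Let $\tau\to0$.

**(iv)** For DSYT+ and DSZZ+ we have $d_k^Tz_k\ge d_k^Ty_k$, so (3.11) holds with $\varphi=c_0$. Convexity gives $|\theta_k|\le3s_k^Ty_k$, and $\|g\|\le LR$ on $\mathcal L$. By (2.3) and (2.4), each of the four methods therefore satisfies $\|z_k-th_k\|\le K\ell_k$ for some constant $K$. Then (2.1) gives
$$|\beta_{k+1}||g_k^Td_k|\le\varphi K\|g_{k+1}\|\ell_k+\lambda\varphi^2K^2\ell_k^2.$$
This implies Property B$(L,\varphi K\max\{1,\sqrt\lambda\})$, and Theorem 3.1(ii) completes the proof. □

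## 4 Examples and lower bounds

This section shows that the losses caused by $t$ in Theorem 3.2(i) really occur. Both examples are in the plane, whose points we write as $x=(X,W)$.

### 4.1 Nonconvergence on a convex function

Fix an even function $\psi\in C^\infty(\mathbb R)$ that vanishes on $[-1,1]$, with $0<\psi''(X)\le1$ for $|X|>1$ and $\psi''(X)=1$ for $|X|\ge2$. Fix also $H\in C^\infty(\mathbb R)$ with $0\le H''\le1$, $H(W)=W$ for $W\ge0$, and $H(W)\to\infty$ as $W\to-\infty$. Then
$$F(X,W)=\psi(X)+H(W)$$
is convex and has bounded level sets and a 1-Lipschitz gradient. Moreover, $\min F\le H(-1)\le-1/2$.

The iterates will cross the strip $|X|\le1$ back and forth along lines whose slopes decay geometrically. Orbits with one cycling coordinate and one geometrically decaying coordinate go back to the nonconvex examples of [16].

**Theorem 4.1.** *Let $t>0$, $\lambda>1/4$, $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. Consider DSDL, DSYT, DSF1 or DSF2, with any $\phi,\eta\ge0$. There exist $x_0$ and $\bar\gamma>0$ with the following property. For $0<\gamma\le\bar\gamma$, the method applied to $f=\gamma F$ from $x_0$ admits strong Wolfe steps such that*
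$$\|g_k\|\ge\gamma,\qquad\Delta_k\ge\gamma/2\qquad\text{for all }k.$$
*For DSDL one can take $\bar\gamma=ct$, where $c>0$ and $x_0$ depend only on $\lambda,\sigma_1,\sigma_2$.*

**Proof.** We describe a family of paths, check the line search conditions on all of them, and then show that the method can follow one of them.

*Step 1: the paths.* Let $\epsilon\in(0,1/3]$, and put
$$\omega=\frac{1-\epsilon}{1+\epsilon},\qquad m_k=\omega^{k+1/2}\ \ (k\ge-1),\qquad e_k=((-1)^k,-m_k).$$
Let $\Xi:[0,\infty)\to[1,\infty)$ be the inverse of $\psi'$ on $[1,\infty)$. Set $r_0=m_{-1}$, and consider any numbers
$$r_{k+1}\in I_k=[(1-\epsilon)m_k,(1+\epsilon)m_k],\qquad k\ge0.$$
They satisfy $\omega^2r_k\le r_{k+1}\le r_k<2$ and $r_{k+1}<1$. Define
$$x_0=\left(-\Xi(r_0),\frac{2\Xi(2)}{1-\omega}\right),\qquad x_{k+1}=x_k+\Lambda_ke_k,\qquad\Lambda_k=\Xi(r_k)+\Xi(r_{k+1}).$$
Then $X_k=(-1)^{k+1}\Xi(r_k)$. Since $2\le\Lambda_k\le2\Xi(2)$ and $\sum_{k\ge0}m_k<1/(1-\omega)$, we also have $W_k>0$. Consequently,
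$$g_k=\gamma((-1)^{k+1}r_k,1),\qquad y_k=(-1)^k\gamma(r_k+r_{k+1})(1,0).$$
In particular, $\|g_k\|\ge\gamma$ and $\Delta_k\ge\gamma/2$.

*Step 2: the line search and the secant pairs.* We have
$$g_k^Te_k=-\gamma(r_k+m_k),\qquad g_{k+1}^Te_k=\gamma(r_{k+1}-m_k),\qquad f_k-f_{k+1}\ge\gamma\Lambda_km_k.$$
It follows that
$$|g_{k+1}^Te_k|\le\epsilon|g_k^Te_k|,\qquad\frac{f_k-f_{k+1}}{-g_k^Ts_k}\ge\frac\omega{1+\epsilon+\omega}.$$
The last fraction tends to $1/2$ as $\epsilon\to0$. For small $\epsilon$, all the paths therefore satisfy the strong Wolfe conditions.

Direct substitution gives
$$\theta_k=6\gamma\{\psi(X_k)-\psi(X_{k+1})\}-3\gamma\Lambda_k(r_k-r_{k+1}).$$
Here $0\le\psi(X_k)-\psi(X_{k+1})\le r_k\{\Xi(r_k)-\Xi(r_{k+1})\}$ and $s_k^Ty_k\ge\gamma\Lambda_kr_k$. Hence
$$\frac{|\theta_k|}{s_k^Ty_k}\le3\{\Xi(r_k)-\Xi(r_{k+1})\}+3(1-\omega^2).$$
Since $\Xi$ is uniformly continuous on $[0,2]$, the right side tends to zero with $\epsilon$, uniformly over $k$ and the paths. Fix $\epsilon$ so that the strong Wolfe conditions hold and, for DSYT, $\phi|\theta_k|\le s_k^Ty_k/2$.

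There is now a constant $K$, independent of $k$, $\gamma$ and the path, such that
$$e_k^Tz_k>0,\qquad\|z_k\|\le K\gamma m_k,\qquad\|h_k\|\ge2. \tag{4.1}$$
For DSDL this is immediate, with $K$ independent of $t$. For DSYT it follows from (2.4). For DSF1 and DSF2 with $k\ge1$, we have $\xi_k\le\eta/2$ because $\|s_k\|\le\|s_{k-1}\|$. The vector $-y_{k-1}$ is a positive multiple of $y_k$, with norm at most $4\|y_k\|$. Finally, the first component of $h_k$ has absolute value $\Lambda_k+\xi_k\Lambda_{k-1}\ge2$.

*Step 3: choice of the step sizes.* Let $\bar\gamma=(t/K)\min\{1,\lambda\epsilon/9\}$. Since $m_{-1}m_0=1$, we have $d_0=\gamma m_{-1}e_0$. Suppose that $r_1,\dots,r_k$ have been chosen and that $d_k$ is a positive multiple of $e_k$. Every $r_{k+1}\in I_k$ then defines an admissible step. Put
$$B^*=-\gamma\,\frac{1-r_{k+1}m_{k+1}}{m_k+m_{k+1}}<0.$$
Comparing components shows that
$$-g_{k+1}+B^*e_k=(\gamma r_{k+1}-B^*)e_{k+1}.$$
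It therefore suffices to choose $r_{k+1}$ so that $B=B^*$, where $B$ is given by (2.2) with $e=e_k$.

By (4.1), $B-B^*$ is continuous on $I_k$, and
$$\|v\|\ge\frac{2t-K\gamma}{2K\gamma m_k}\ge\frac t{2K\gamma m_k}.$$
Hence
$$|g_{k+1}^Tv|+|B^*|\le2\gamma\|v\|+\gamma/m_k\le4\gamma\|v\|.$$
At the two endpoints of $I_k$ we have $g_{k+1}^Te_k=\pm\epsilon\gamma m_k$, and so
$$\lambda\|v\|^2|g_{k+1}^Te_k|\ge\frac{\lambda\epsilon t}{2K}\|v\|>4\gamma\|v\|.$$
Thus $B-B^*$ has opposite signs at the endpoints and vanishes at some point of $I_k$. This completes the induction. □

Theorem 3.2 of [14] proves convergence of these four methods on uniformly convex functions. Theorem 4.1 shows that convexity alone suffices for none of them, however small $\phi$ and $\eta$ are.

For DSDL, the choice $\gamma=\min\{ct,L\}$ gives a limiting error of order $\min\{t,L\}R^2$, because the level set does not depend on $\gamma$. This matches Theorem 3.2(i) together with $\Delta_0\le LR^2/2$. Any other value of $R$ is obtained from the rescaling
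$$f(x)\mapsto\varsigma^{-2}f(\varsigma x),\qquad x_0\mapsto x_0/\varsigma, \tag{4.2}$$
which leaves $L$, the Wolfe conditions and $\beta^{DSDL}_k$ unchanged. In view of (2.6), the example also shows that $\Phi(a)=o(1/a)$ in Theorem 3.2(iii) cannot be weakened to $\Phi(a)=O(1/a)$.

### 4.2 Slow convergence under slightly short steps

For an integer $\nu\ge1$, let
$$f=\frac\mu\nu Q^\nu,\qquad Q(x)=\frac12x^TSx,\qquad S=\operatorname{diag}(1,2),\qquad x_0=\frac{(2,1)}{\sqrt3}.$$
Let $\alpha_k^*$ be the exact minimizing step along $d_k$. Fix $\rho>0$, and take any steps
$$\alpha_k=(1-\rho_k)\alpha_k^*,\qquad\rho\le\rho_k\le1/10. \tag{4.3}$$
Write $Q_k=Q(x_k)$ and $\mu_k=\mu Q_k^{\nu-1}$, so that $g_k=\mu_kSx_k$. In the notation of Section 3,
$$\tilde P_k:=-g_{k+1}^Tu_k=\rho_k\frac{\mu_{k+1}}{\mu_k}P_k,\qquad f_k-f_{k+1}\ge\frac{\mu_k}\nu(Q_k-Q_{k+1})=\frac{1+\rho_k}{2\nu}D_k. \tag{4.4}$$
Thus (4.3) gives strong Wolfe steps whenever $\sigma_1\le1/(2\nu)$ and $\rho_k\le\sigma_2$.

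**Theorem 4.2.** *There are constants $c,C>0$, depending only on $\lambda,\rho,\nu$, such that the following statements hold for $0<\mu\le\min\{ct,1/2\}$ and all steps (4.3).*

**(i)** *Let $\nu=1$, $\zeta\le1$, $q\ge1$ and $\max\{1,t\}\eta\le1/2$. Each method of Table 1, and each of the five nonnegative versions, satisfies*
$$\Delta_N\ge c\,\Delta_0\exp(-CN\mu^2/t^2)\qquad\text{for all }N.$$

**(ii)** *Let $\nu\ge2$. DSDL and DSDL+ satisfy*
$$\liminf_{N\to\infty}N^{\nu/(2\nu-2)}\Delta_N>0.$$

**Proof.** In this proof, $C$ depends only on $\lambda,\rho,\nu$. Put
$$T_k=t/\mu_k,\qquad\Gamma_k=\mu_k\sqrt{2Q_k},\qquad\pi_k=P_k/\Gamma_k.$$
The sequence $Q_k$ is positive and decreasing. Hence $T_k\ge t/\mu$ is nondecreasing and $\Gamma_k$ is decreasing. Computation with the quadratic $Q$ gives
$$\Gamma_k\le\|g_k\|\le\sqrt2\,\Gamma_k,\qquad\ell_k=\frac{(1-\rho_k)P_k}{\mu_ku_k^TSu_k},\qquad Q_{k+1}\ge(1-\pi_k^2)Q_k. \tag{4.5}$$
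For the first step, $Q_0=1$, $Q_1\ge1/9$ and $\pi_0=2/\sqrt3$.

*Step 1: the secant pairs.* In all cases of the theorem,
$$u_k^Tz_k\ge\mu_k\ell_k/2,\qquad\|z_k\|\le4\nu\mu_k\ell_k,\qquad\|h_k-s_k\|\le\ell_k/4. \tag{4.6}$$
Indeed, $u_k^Ty_k\ge(1-\rho_k)P_k\ge\mu_k\ell_k$, and $\|\nabla^2f\|\le(4\nu-2)\mu_k$ on $\{Q\le Q_k\}$. This settles DSDL. For the other methods we have $\nu=1$. In DSYT, $\theta_k=0$. In DSZZ, $\zeta\|g_{k+1}\|^q\le2\mu$, since $\|g_{k+1}\|\le2\mu\le1$. In DSF1 and DSF2, (2.3) gives $\|z_k-y_k\|\le\mu\ell_k/2$ and the bound on $h_k$.

*Step 2: an invariant region.* Let $c_1=(9^{1-\nu}\rho/\lambda)^{1/2}<1$. We prove by induction that, if $t/\mu$ is large enough,
$$P_k\ge c_1\|g_k\|/T_k\quad(k\ge0),\qquad\tilde P_{k-1}\le2P_k\ \text{ and }\ \pi_k\le1/2\quad(k\ge1). \tag{4.7}$$
This holds for $k=0$, because $P_0=\|g_0\|$. Assume it for some $k$. Then $Q_{k+1}\ge Q_k/9$, so (4.4) gives
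$$\lambda c_1^2P_k\le\tilde P_k\le P_k/10. \tag{4.8}$$
We also have $|g_{k+1}^Th_k|\le2\ell_kP_k$. This is clear if $h_k=s_k$. For DSF1 and DSF2, the vector $h_k-s_k$ is parallel to $u_{k-1}$, and the claim follows from (4.6) and
$$|g_{k+1}^Tu_{k-1}|\le\tilde P_{k-1}+\|y_k\|\le2P_k+2\mu\ell_k\le4P_k.$$

Apply (2.2) with $e=u_k$. If $t/\mu\ge16\nu$, then (4.6) gives $t\ell_k/2\le\|z_k-th_k\|\le3t\ell_k/2$. Therefore
$$\frac{T_k}{8\nu}\le\|v\|\le3T_k,\qquad|g_{k+1}^Tv|\le8\nu\|g_{k+1}\|+4T_kP_k.$$
Since $\|g_{k+1}\|\le\sqrt2\|g_k\|\le\sqrt2\,T_kP_k/c_1$, we obtain
$$\|g_{k+1}\|+|g_{k+1}^Tv|\le CT_kP_k. \tag{4.9}$$
Now $B=g_{k+1}^Tv+\lambda\|v\|^2\tilde P_k$. By (4.8), the second term lies between $2c_2T_k^2P_k$ and $0.9\lambda T_k^2P_k$, where $c_2=\lambda^2c_1^2/(128\nu^2)$. If $t/\mu$ exceeds a constant depending only on $\lambda,\rho,\nu$, then (4.9) implies
$$\|g_{k+1}\|\le c_2T_k^2P_k\le B\le\lambda T_k^2P_k.$$
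In particular $\beta_{k+1}^{DS}>0$, so taking the positive part has no effect.

Because $-g_{k+1}^Tu_k>0$, we have $B\le\|d_{k+1}\|\le2B$. The identity $P_{k+1}\|d_{k+1}\|=\|g_{k+1}\|^2+B\tilde P_k$ then yields
$$\frac12\left(\tilde P_k+\frac{\|g_{k+1}\|^2}B\right)\le P_{k+1}\le\tilde P_k+\frac{\|g_{k+1}\|^2}B.$$
The left inequality gives $\tilde P_k\le2P_{k+1}$ and
$$P_{k+1}\ge\|g_{k+1}\|\sqrt{\tilde P_k/B}\ge c_1\|g_{k+1}\|/T_{k+1}.$$
The right inequality, together with (4.4) and (4.9), gives
$$\pi_{k+1}\le\rho_k\pi_k\sqrt{Q_k/Q_{k+1}}+C/T_k\le0.3\,\pi_k+C/T_k. \tag{4.10}$$
Since $\pi_k\le2/\sqrt3$, this is at most $1/2$ for large $t/\mu$. Hence (4.7) holds for $k+1$.

*Step 3: the rates.* For $\nu=1$, (4.10) gives $\pi_k\le0.3^k\pi_0+C\mu/t$. By (4.5) and $1-\pi_k^2\ge\exp(-2\pi_k^2)$ for $k\ge1$,
$$Q_N\ge\frac19\exp\left(-2\sum_{k=1}^{N-1}\pi_k^2\right)\ge c\exp(-CN\mu^2/t^2).$$
This proves (i).

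For $\nu\ge2$ we may suppose that $Q_k\to0$, since otherwise (ii) is trivial. Then $T_k\to\infty$, and $\pi_k\to0$ by (4.10). By (4.5),
$$1\le T_{k+1}/T_k\le(1-\pi_k^2)^{1-\nu}\to1.$$
Multiplying (4.10) by $T_{k+1}$ now shows that $T_k\pi_k$ is bounded. Consequently $T_{k+1}^2-T_k^2=O(T_k^2\pi_k^2)=O(1)$, and $T_N^2=O(N)$. Since $\Delta_N$ is a constant multiple of $T_N^{-\nu/(\nu-1)}$, statement (ii) follows. □

The restrictions on $\zeta$, $q$ and $\eta$ in (i) are met by the parameter values used in the experiments of [14]. We record three consequences of the theorem.

First, for $\nu=1$, reaching $\Delta_N\le\varepsilon\Delta_0$ takes at least $C^{-1}(t/\mu)^2\log(c/\varepsilon)$ iterations. Since $L=2\mu$, this matches Theorem 3.2(i) for small $\varepsilon$. On the same problem, the Hager–Zhang method needs only $O(\log(1/\varepsilon))$ iterations, uniformly in $\mu$.

Second, fix $t$ and $L$, and take $\nu=1$ and $\mu=t/\sqrt N$ with $N$ large. The gradient is then $L$-Lipschitz, $R=2\sqrt2$, and
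$$\Delta_N\ge c'\,tR^2/\sqrt N$$
for a constant $c'>0$. By (4.5) and (4.6), condition (3.11) holds with $\varphi=5$. Under the restrictions of Theorem 4.2(i), and for $\sigma_1\le1/2$, the order $N^{-1/2}$ in Theorem 3.2 is therefore exact for all five nonnegative methods.

Third, the slowdown also occurs on a single fixed function. By (4.2), statement (ii) applies to $Q^\nu/\nu$ itself when the starting point is a small positive multiple of $x_0$. On the quartic $Q^2/2$, for example, the error of DSDL+ then decreases no faster than $1/N$.

By contrast, the Hager–Zhang method converges linearly on these polynomials with any Wolfe steps. To see this, note that Property B and (3.3) were proved one step at a time, so at step $k$ we may replace $L$ by $4\nu\mu_k$. With $b=0$ and $\gamma_k=\Gamma_k$, this gives $\chi_k^2=O(D_k/\Delta_k)$ and $\gamma_0/\gamma_N\le\Delta_0/\Delta_N$. The proof of Theorem 3.1(iv) then yields $N=O(1+\log(\Delta_0/\Delta_N))$.

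## 5 Conclusion

Applying the Hager–Zhang correction to the whole vector $y_k-ts_k$ adds $\lambda t^2/a_k$ to the effective Dai–Liao parameter. Under Assumption 3.1 and Wolfe steps with $\sigma_1<1/2$, this term can prevent convergence of DSDL and slows DSDL+ to the exact worst-case order $N^{-1/2}$. It also raises the dependence on the modulus of convexity from $\mu^{-1}$ to $\mu^{-2}$. The choice (2.7) keeps sufficient descent and avoids all three effects.

These are worst-case results, and they do not rank the methods on typical problems. For $t\ll L$, the coefficients of $N^{-1/2}$ in our two bounds for DSDL+ differ by a factor of order $\sqrt{L/t}$, and we have not determined the correct one.
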